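\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\PV{\mathrm{P.V.}}
\def\Aad{\mathfrak A_{ad}}

\title{Optimal control of the coefficient for regional fractional $p$-Laplace equations: Limits of regularity and convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\quad
Antil and Warma regularized a coefficient control problem for the regional fractional $p$-Laplace equation on a Lipschitz domain, with $p\ge2$ and $\frac12<s<1$. They obtained convergence of the optimal states in $W_0^{t,2}$ for $\frac12<t<s$. We show that their theorem extends to no $t>s$ when $s\le N/(N+1)$. In each dimension $N\ge2$ we construct one Lipschitz domain on which, for each such $s$ and $t$ and for suitable data and control bounds, no regularized state belongs to $W_0^{t,2}$. For $p>2$ and $\frac12<s\le N/(N+p-1)$, neither the states nor the optimal values converge at an algebraic rate whose exponent is valid for all control bounds. The cause is a loss of boundary regularity for translation invariant kernels. It does not occur for the fractional $p$-Laplacian with exterior condition.

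\medskip
\noindent\textbf{AMS subject classification}\quad 35R11, 35B65, 49J20, 49J45.

\section{Introduction}

Let $\Omega\subset\RR^N$ be a bounded Lipschitz domain, $p\in[2,\infty)$ and $f,\xi\in L^2(\Omega)$. Antil and Warma \cite{AW} studied the {\bf optimal control problem (OCP)} of minimizing
\[
\mathbb I(\kappa,u):=\frac12\int_\Omega|u-\xi|^2\,dx+\int_\Omega|\nabla\kappa|
\]
under the {\bf control constraints} $\xi_1\le\kappa\le\xi_2$ and the {\bf state equation}
\begin{equation}\label{state}
\mathcal Au+u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.
\end{equation}
The control $\kappa$ is an even function, and
\begin{equation}\label{op}
\mathcal Au(x):=C_{N,p,s}\,\PV\int_\Omega\kappa(x-y)\,
g\Big(\frac{u(x)-u(y)}{|x-y|^s}\Big)\frac{dy}{|x-y|^{N+s}},
\end{equation}
with a normalizing constant $C_{N,p,s}>0$. The choice $g(\tau)=j(\tau):=|\tau|^{p-2}\tau$ gives the {\bf regional fractional $p$-Laplacian}. The {\bf regularized problem (ROCP)}, modelled on \cite{CKL}, uses instead
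\[
g(\tau)=g_{\varepsilon,n}(\tau):=\big(\varepsilon+\mathcal F_n(\tau^2)\big)^{\frac{p-2}2}\tau,
\]
where $\mathcal F_n$ is a $C^1$ truncation at height $n^2+1$.

Let $\frac12<s<1$. By \cite[Theorem 3.7]{AW}, solutions of the ROCP converge along subsequences to solutions of the OCP as $(\varepsilon,n)\to(0,\infty)$. The states converge in $W_0^{t,2}(\Omega)$ for $\frac12<t<s$, and also for $t=s$ if $p=2$ (see \cite[Remarks 5.6 and 6.2]{AW}). No rate is given. We ask whether $t$ can exceed $s$, and whether a rate can be added.

Known results suggest a positive answer, because the coefficient in \eqref{op} depends only on $x-y$. Translation invariant variational problems on Lipschitz domains typically gain a fixed amount of differentiability, whatever their ellipticity ratio. For local equations this is due to Jerison and Kenig \cite{JK} and Savar\'e \cite{Sav}. For the fractional Laplacian and $p$-Laplacian with exterior condition, see \cite{BN,BLN,CFR}. Ma and Yang \cite{MY} used Cantor sets in Lipschitz boundaries to find the limits of higher integrability for the fractional Laplacian, but the gain in the $L^2$ scale persists on their domains. For the regional operator with $p=2$ and $\kappa=1$ on smooth domains, the boundary behaviour is $\operatorname{dist}(\cdot,\partial\Omega)^{2s-1}$ \cite{BBC,Fall}. This again corresponds to a fixed gain.

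For general measurable coefficients $\kappa(x,y)$ there is a small interior gain, which depends on the ellipticity ratio \cite{KMS,Sch,LS}. Balci, Diening, Kassmann and Lee \cite{BDKL} gave examples of limited interior regularity. Their coefficients are not translation invariant.

We show that for the regional operator translation invariance guarantees no fixed gain when $\frac1p<s\le\frac N{N+p-1}$, even for $f=1$. To our knowledge this is new already for $p=2$. Both questions above then have negative answers, in the ranges of $s$ given in Section \ref{s:main}.

The mechanism is as follows. On a half-line, the regional operator with kernel $|z|^{-1-\alpha}$ has the boundary profile $x^{(\alpha-1)/(p-1)}$, which hardly decays if $\alpha$ is near $1$. Over a long range of scales, our kernel has order $\alpha$ in one coordinate direction and order $\gamma<p$ in the others. The exceptional direction changes cyclically from one range to the next. If
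\[
\frac1\alpha+\frac{N-1}\gamma=\frac N{sp},
\]
each direction has order $sp$ on average, so $\kappa$ stays between positive constants. The boundary is a self-similar staircase, whose steps are normal to the exceptional direction at each scale. One can take $\alpha$ arbitrarily near $1$ exactly when $s\le N/(N+p-1)$.

Two ingredients are taken from elsewhere. Sums of one-dimensional operators of different orders are studied in \cite{CK}. The computation for powers on a half-line goes back to \cite{BBC,FS}.

Section \ref{s:pre} fixes the notation and gives a comparison principle. The three main theorems are stated in Section \ref{s:main} and proved in Sections \ref{s:1}, \ref{s:2} and \ref{s:3}. Section \ref{s:frac} treats the fractional $p$-Laplacian with exterior condition, for contrast.

\section{Notation and Preliminaries}\label{s:pre}

\subsection{Sobolev spaces and the Hardy inequality}

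We write $d(x):=\operatorname{dist}(x,\partial\Omega)$ and
\[
Dv(x,y):=\frac{v(x)-v(y)}{|x-y|^s},\qquad d\mu:=\frac{dx\,dy}{|x-y|^N}.
\]
Except in Section \ref{s:frac}, double integrals are over $\Omega\times\Omega$ or the indicated subset of it. The space $W_0^{t,q}(\Omega)$ is the closure of $\mathcal D(\Omega)$ in $W^{t,q}(\Omega)$. It decreases as $t$ increases. We use the following case of \cite[Theorem 1.4.4.4]{Gr}.

\begin{theorem}\label{hardy}
Let $\Omega$ be a bounded Lipschitz domain, $1<q<\infty$ and $\frac1q<t<1+\frac1q$. Then $v/d^t\in L^q(\Omega)$ for every $v\in W_0^{t,q}(\Omega)$. In particular, $\int_{\{d<h\}}|v|^q\,dx=o(h^{tq})$ as $h\to0$.
\end{theorem}

\subsection{The controls and the states}

The control bounds are bounded functions on $\RR^N$ with a positive lower bound, and
\[
\Aad:=\big\{\kappa\text{ even and measurable}:\ \xi_1\le\kappa\le\xi_2\text{ a.e. in }\RR^N,\ \kappa|_\Omega\in BV(\Omega)\big\}.
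\]
In \cite{AW} the bounds are written on $\Omega$ but are used at the points $x-y$. This is why we impose them on $\RR^N$.

The function $\mathcal F_n\in C^1([0,\infty))$ satisfies $\mathcal F_n(\tau)=\tau$ for $\tau\le n^2$ and $\mathcal F_n(\tau)=n^2+1$ for $\tau\ge n^2+1$. We take it nondecreasing, so that the regularized operator is monotone.

Put $q=p$ if $g=j$, and $q=2$ if $g=g_{\varepsilon,n}$. In both cases $g$ is odd and increasing, and
\begin{equation}\label{cancel}
|g(\tau_1)+g(\tau_2)|\le C(|\tau_1|+|\tau_2|)^{q-2}|\tau_1+\tau_2|,
\end{equation}
with $C$ depending on $g$. A weak solution of \eqref{state} is a function $u\in W_0^{s,q}(\Omega)$ such that
\begin{equation}\label{weak}
\frac{C_{N,p,s}}2\iint\kappa(x-y)\,g(Du)\,D\varphi\,d\mu+\int_\Omega u\varphi\,dx=\int_\Omega f\varphi\,dx
\end{equation}
for all $\varphi\in W_0^{s,q}(\Omega)$. It is the unique minimizer of the strictly convex and coercive functional
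\begin{equation}\label{energy}
J(v):=\frac{C_{N,p,s}}2\iint\kappa(x-y)\,G(Dv)\,d\mu+\int_\Omega\Big(\frac{v^2}2-fv\Big)dx,
\qquad G(\tau):=\int_0^\tau g.
\end{equation}
We denote the solution by $u(\kappa)$ if $g=j$, and by $u_{\varepsilon,n}(\kappa)$ if $g=g_{\varepsilon,n}$.

\subsection{A comparison principle}

Let $v\in\mathcal D(\Omega)$. In \eqref{op}, pair the points $y=x+z$ and $y=x-z$. Since $\kappa$ is even, \eqref{cancel} bounds the paired integrand by $C|z|^{(1-s)q-N}$ for small $z$. Hence the principal value $\mathcal Av$ converges locally uniformly in $\Omega$.

\begin{lemma}\label{comp}
Let $f\ge0$ and let $u$ be the weak solution of \eqref{state}. Then $u\ge0$. If $v\in\mathcal D(\Omega)$ satisfies $\mathcal Av+v\le f$ a.e.\ on $\{v>u\}$, then $v\le u$ a.e.
\end{lemma}

\begin{proof}
Testing \eqref{weak} with the negative part of $u$ gives $u\ge0$. Therefore $\varphi:=(v-u)^+$ has compact support and belongs to $W_0^{s,q}(\Omega)$. Symmetrizing the truncated integrals and using \eqref{weak}, we get
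\[
0\ge\int_\Omega(\mathcal Av+v-f)\varphi\,dx
=\frac{C_{N,p,s}}2\iint\kappa(x-y)\big(g(Dv)-g(Du)\big)D\varphi\,d\mu+\int_\Omega\varphi^2dx.
\]
The double integral is nonnegative because $g$ is increasing. Thus $\varphi=0$.
\end{proof}

\section{The main results}\label{s:main}

\begin{assumption}
In this section $N\ge2$, and $\Omega\subset\RR^N$ is the bounded Lipschitz domain constructed in Section \ref{s:dom}. It depends only on $N$.
\end{assumption}

The critical exponent of the construction is
\[
t_*(N,s,p):=s+\frac{\big((N+p-1)s-N\big)^+}{p(p-1)}.
\]
Thus $t_*=s$ if and only if $s\le N/(N+p-1)$. All our control bounds have the form
\begin{equation}\label{bounds}
\xi_1\in L^\infty(\RR^N)\cap W^{1,1}_{loc}(\RR^N)\text{ even},\qquad\xi_1\ge1,\qquad\xi_2=\xi_1+1.
\end{equation}
In particular, $\Aad$ is nonempty.

\subsection{The state equation}

\begin{theorem}\label{T1}
Let $p\ge2$, $\frac1p<s<1$, $t>t_*(N,s,p)$ and $f=1$. There are control bounds as in \eqref{bounds} and a constant $c>0$ such that, for every $\kappa\in\Aad$,
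\[
\int_{\{d<h\}}u(\kappa)^p\,dx\ge c\,h^{tp},\qquad0<h\le1,
\]
and $u(\kappa)\notin W_0^{t,p}(\Omega)$.
\end{theorem}

\subsection{The regularized problem}

\begin{theorem}\label{T2}
Let $\frac12<s<1$ and $t>t_*(N,s,2)=s+\frac12\big((N+1)s-N\big)^+$. There are control bounds as in \eqref{bounds} and $f\in L^2(\Omega)$ such that
\[
u_{\varepsilon,n}(\kappa)\notin W_0^{t,2}(\Omega)
\]
for all $p\ge2$, $\varepsilon>0$, $n\in\mathbb N$ and $\kappa\in\Aad$.
\end{theorem}

This applies to the optimal states of the ROCP, whatever the target $\xi$. So for $s\le N/(N+1)$, neither the boundedness nor the convergence in \cite[Theorem 3.7]{AW} extends to any $t>s$. Every $s\in(\frac12,1)$ is covered once $N\ge s/(1-s)$.

The last theorem concerns rates. Let $V$ and $V_{\varepsilon,n}$ be the infima of the OCP and of the ROCP.

\begin{theorem}\label{T3}
Let $p>2$, $\frac12<s\le\frac N{N+p-1}$, $f=1$ and $\xi=\frac{p-1}{p-2}$. For every $\eta\in(0,1)$ there are control bounds as in \eqref{bounds} and constants $c,n_0>0$ such that the following hold for all $n\ge n_0$ and $\kappa\in\Aad$.
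\begin{enumerate}
\item[(a)] For every measurable function $v$ on $\Omega$,
\[
\iint\big|\chi_{\{|Dv|\le\sqrt{n^2+1}\}}Dv-Du(\kappa)\big|^p\,d\mu\ge c\,n^{-\eta}.
\]
\item[(b)] $\displaystyle\liminf_{\varepsilon\to0}\|u_{\varepsilon,n}(\kappa)-u(\kappa)\|_{L^2(\Omega)}\ge c\,n^{-\eta}$.
\item[(c)] $\displaystyle\liminf_{\varepsilon\to0}\,(V-V_{\varepsilon,n})\ge c\,n^{-\eta}$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) are lower bounds for the errors in \cite[(3.13) and (3.15)]{AW}.

\begin{remark}
The control bounds, and the ratio $\sup\xi_2/\inf\xi_1$, depend on $t$ or on $\eta$. A gain or a rate that deteriorates with this ratio is therefore not excluded. We do not treat the endpoint $t=s$ for $p>2$. We also do not know whether $t_*$ is optimal when $s>N/(N+p-1)$.
\end{remark}

\section{Proof of Theorem \ref{T1}}\label{s:1}

We first build the domain, then a barrier on the line, and then the control bounds.

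\subsection{The domain}\label{s:dom}

Call $(a,b)$ a \emph{dyadic pair} if $a$ and $b$ are integer powers of $2$ with $b\le\frac1{16}$ and $a\le2^{-N}b$. For such a pair set
\[
\lambda:=(a/b)^{1/N}\le\tfrac12,\qquad\rho:=b\lambda,\qquad\ell_i:=\lambda^{i-1}\quad(1\le i\le N).
\]
Then $\rho^N=ab^{N-1}$. Define
\[
B:=\prod_{i=1}^N(-\ell_i,\ell_i),\qquad P:=B\cap\{x_1>a\},\qquad M:=B\cap\{x_1<-a\}.
\]
Copies of $P$ will lie inside $\Omega$, and copies of $M$ outside.

Let $O$ be the orthogonal map with $Oe_i=e_{i+1}$ for $i<N$ and $Oe_N=e_1$. Since $\rho\ell_N=a$ and $\rho\ell_{i-1}=b\ell_i$,
\begin{equation}\label{child}
\rho OB=(-a,a)\times\prod_{i=2}^N(-b\ell_i,b\ell_i).
\end{equation}
Let $x^1=0,x^2,\dots,x^m$ be the points $(0,y_2\ell_2,\dots,y_N\ell_N)$ with $y_i\in4b\mathbb Z$ and $|y_i|\le\frac14$. There are $m\ge(8b)^{1-N}$ of them, so
\begin{equation}\label{count}
m\rho^N\ge8^{1-N}a.
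\end{equation}
Put $S_l(x):=x^l+\rho Ox$. The boxes $S_l(B)$ are disjoint subsets of $B\cap\{|x_1|<a\}$.

We place the constructions for all dyadic pairs side by side. Let $\nu:=N^{-1/2}(1,\dots,1)$ and fix a unit vector $\nu'\perp\nu$. Assign to each dyadic pair, injectively, a number $r_0\in\{2^{-k}/(10N):k\ge1\}$, and put $F(x):=r_0(10N\nu'+x)$. Then $F(B)$ lies in the unit ball. For a word $w=(l_1,\dots,l_k)\in\{1,\dots,m\}^k$ of length $k\ge0$, let
\[
F_w:=F\circ S_{l_1}\circ\dots\circ S_{l_k}.
\]
Its linear part is $r_0\rho^kO^k$. Let $\mathcal P$ be the union of the sets $F_w(P)$, and $\mathcal M$ the union of the sets $F_w(M)$, over all pairs and all words. Finally, let
\[
\mathcal C:=\{z\in\RR^N:\ 0<z_i<2z_{i'}\text{ for all }i,i'\}.
\]
This open convex cone contains $\nu$ and is invariant under $O$.

\begin{lemma}\label{sep}
If $x\in\mathcal P$ and $y\in\mathcal M$, then $z:=y-x\notin\mathcal C$.
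\end{lemma}

\begin{proof}
Suppose first that $x$ and $y$ come from different pairs, and let $r_0$ be the larger of the two assigned numbers. Then $|z\cdot\nu|\le2\sqrt Nr_0$ and $|z|\ge(5N-2\sqrt N)r_0\ge3Nr_0$. But vectors in $\mathcal C$ satisfy $z\cdot\nu\ge|z|/\sqrt N$.

Now let $x\in F_w(P)$ and $y\in F_{w'}(M)$ for the same pair. By the invariance of $\mathcal C$, we may cancel $F$ and the longest common initial part of $w$ and $w'$. If nothing remains of $w$, then $x_1>a>y_1$. If nothing remains of $w'$, then $x_1>-a>y_1$. In both cases $z_1<0$.

Otherwise $x$ and $y$ lie in different boxes $S_l(B)$. Then for some $i\ge2$,
\[
|z_i|>2b\ell_i\ge2a/\lambda\ge4a>2|z_1|.\qedhere
\]
\end{proof}

The open set $\Omega_\infty:=\mathcal P+\mathcal C$ contains $\mathcal P$, because $\mathcal P$ is open. By Lemma \ref{sep} it misses $\mathcal M$. Since $\Omega_\infty+\mathcal C\subset\Omega_\infty$, it has the form $\{x\cdot\nu>\Gamma(x')\}$, where $x'$ is the projection of $x$ onto $\nu^\perp$ and $\Gamma$ is Lipschitz. We set
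\[
\Omega:=\Big\{x:\ |x'|<3,\ \Gamma(x')<x\cdot\nu<2+\max_{|y'|\le3}|\Gamma(y')|\Big\}.
\]
This is a bounded Lipschitz domain. Indeed, it is locally convex near the upper rim. Near a point of the lower rim, both $\Omega_\infty$ and the cylinder are Lipschitz epigraphs in a direction obtained by tilting $\nu$ slightly inward, and hence so is their intersection. By construction,
\begin{equation}\label{inout}
F_w(P)\subset\Omega,\qquad F_w(M)\cap\Omega=\emptyset.
\end{equation}
For $R\le2$ and $h\le1$ we use the boundary strips
\[
\Sigma(R,h):=\{x:\ |x'|<R,\ 0<x\cdot\nu-\Gamma(x')<h\}\subset\Omega\cap\{d<h\}.
\]

\subsection{A barrier on the line}

Let $p,s,t$ be as in Theorem \ref{T1}. Since $t_*<1+\frac1p$, we may decrease $t$ and assume $t<1+\frac1p$. We fix $\alpha,\beta,\gamma$, with $\gamma/\alpha$ rational, such that
\begin{gather}
1<\alpha<sp<\gamma<p,\qquad\frac1\alpha+\frac{N-1}\gamma=\frac N{sp},\label{exp1}\\
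\frac{\alpha-1}{p-1}<\beta<\frac\alpha p,\qquad\frac{s(1+p\beta)}\alpha<t.\label{exp2}
\end{gather}
To see that this is possible, define $\alpha_0\in[1,sp)$ by
\[
\frac1{\alpha_0}=\min\Big\{1,\ \frac N{sp}-\frac{N-1}p\Big\}.
\]
For $\alpha\in(\alpha_0,sp)$, the identity in \eqref{exp1} defines $\gamma\in(sp,p)$, and $\gamma/\alpha$ is continuous and strictly decreasing in $\alpha$. The interval for $\beta$ is nonempty since $\alpha<p$. As $\beta\downarrow\frac{\alpha-1}{p-1}$ and $\alpha\downarrow\alpha_0$,
\[
\frac{s(1+p\beta)}\alpha\longrightarrow s+\frac s{p-1}\Big(1-\frac1{\alpha_0}\Big)=t_*.
\]

There are dyadic pairs with $a^\alpha=b^\gamma$ and $a$ arbitrarily small. We consider only such pairs. By \eqref{exp1} they satisfy
\begin{equation}\label{match}
a^\alpha=b^\gamma=\rho^{sp}.
\end{equation}
Let $T_1$ be the continuous function on $(0,\infty)$ determined by
\[
T_1(r)=r^\alpha\text{ on }[a,1],\qquad T_1(r)=r^\gamma\text{ on }[1,b^{1-N}],\qquad T_1(\rho^Nr)=\rho^{Nsp}T_1(r).
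\]
These conditions are consistent by \eqref{match}. Put $T_{i+1}(r):=\rho^{sp}T_i(r/\rho)$. Then $T_{N+1}=T_1$, and for $i\le N$,
\[
T_i(\ell_i)=\rho^{(i-1)sp}T_1(b^{1-i})=1.
\]
As a function of $\log r$, each $\log T_i$ is piecewise linear with slopes $\alpha$ and $\gamma$. Hence
\begin{equation}\label{Tb}
\min\{r^\alpha,r^\gamma\}\le T_i(\ell_ir)\le\max\{r^\alpha,r^\gamma\},\qquad r>0.
\end{equation}
The kernel in the direction $e_i$ will be $1/(rT_i(r))$. Fix $\zeta\in\mathcal D(-\frac34,\frac34)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$.

\begin{lemma}\label{line}
There are constants $\Lambda\ge2$ and $c,C>0$, independent of $(a,b)$, with the following property. If $(2\Lambda+2)a\le\frac12$, there is a smooth function $\phi:\RR\to[0,1]$, supported in $[\Lambda a,\frac34]$, such that $\phi\ge ca^\beta$ on $[2\Lambda a,\frac12]$ and
\begin{equation}\label{lineq}
\PV\int_{\RR\setminus(-1,-a)}\frac{j(\phi(x)-\phi(y))}{|x-y|\,T_1(|x-y|)}\,dy\le C,
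\qquad\Lambda a\le x\le\tfrac34.
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1}. We find a strict subsolution on the half-line. Let $\sigma:=\beta(p-1)-\alpha$, which lies in $(-1,0)$ by \eqref{exp2}. Let
\[
\mathcal Nv(x):=\PV\int_0^\infty\frac{j(v(x)-v(y))}{|x-y|^{1+\alpha}}\,dy.
\]
Scaling to $x=1$ and substituting $y\mapsto1/y$ on $(1,\infty)$ gives $\mathcal N[x^\beta]=-c_0x^\sigma$, where
\[
c_0=\int_0^1\frac{(1-y^\beta)^{p-1}(y^{-1-\sigma}-1)}{(1-y)^{1+\alpha}}\,dy\in(0,\infty).
\]
The substitution shifts a cutoff at distance $r$ from $1$ by at most $r^2$. This changes the integral by at most $Cr^{p-\alpha}$, so it does not affect the principal value.

Choose a smooth convex function $H$ with $H=0$ on $(-\infty,1]$, $H'>0$ on $(1,\infty)$ and $H'=1$ on $[2,\infty)$. Put $\psi(x):=H((x^+)^\beta)$. By convexity, $\psi(x)-\psi(y)\le H'(x^\beta)(x^\beta-y^\beta)$ for $x,y>0$. Therefore
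\[
\mathcal N\psi(x)\le-c_0H'(x^\beta)^{p-1}x^\sigma.
\]
Also $\mathcal N\psi(1)<0$, since $\psi(1)=0$, $\psi\ge0$ and $\psi\not\equiv0$. As $\mathcal N\psi$ is continuous, there is $c_1>0$ with $\mathcal N\psi(x)\le-c_1x^\sigma$ for all $x\ge1$.

The function $\tilde\psi(x):=(\Lambda a)^\beta\psi(x/(\Lambda a))$ therefore satisfies
\begin{equation}\label{sub}
\mathcal N\tilde\psi(x)\le-c_1x^\sigma,\qquad x\ge\Lambda a.
\end{equation}
For $x>0$ we have $0\le\tilde\psi\le x^\beta$, $|\tilde\psi'|\le Cx^{\beta-1}$ and $|\tilde\psi''|\le Cx^{\beta-2}$. Here and in Step 2, $C$ is independent of $\Lambda$, $a$ and $b$. Set $\phi:=\zeta\tilde\psi$. On $[2\Lambda a,\frac12]$ we have $\phi\ge\psi(2)a^\beta$, and $\psi(2)>0$.

{\bf Step 2}. We prove \eqref{lineq}. For $x\ge\frac14$ it follows from \eqref{cancel}, \eqref{Tb} and $\gamma<p$, because $\phi$ is uniformly bounded in $C^2([\frac18,\infty))$.

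Let $\Lambda a\le x\le\frac14$. We compare the integral in \eqref{lineq} with $\mathcal N\tilde\psi(x)$. The integrands agree when $y>0$ and $a\le|x-y|\le\frac14$. Three regions remain.
\begin{itemize}
\item The region $|x-y|>\frac14$ contributes at most $C$ in absolute value to either integral, by \eqref{Tb} and $\sigma<0$.
\item The interval $-a\le y\le0$ occurs only in \eqref{lineq}. It contributes at most $ax^{\sigma-1}\le\Lambda^{-1}x^\sigma$.
\item For $r=|x-y|<a$, both kernels are at most $a^{\gamma-\alpha}r^{-1-\gamma}$. Pair $y=x\pm r$ and use \eqref{cancel} and $a\le x/2$. Either contribution is then bounded in absolute value by
\[
Cx^{\beta(p-1)-p}a^{\gamma-\alpha}\int_0^ar^{p-1-\gamma}dr\le C(a/x)^{p-\alpha}x^\sigma\le C\Lambda^{\alpha-p}x^\sigma.
\]
\end{itemize}
By \eqref{sub}, the integral in \eqref{lineq} is at most $C+(-c_1+\Lambda^{-1}+C\Lambda^{\alpha-p})x^\sigma$. We fix $\Lambda$ so large that the bracket is negative.
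\end{proof}

\subsection{The control bounds}

Let $L:=2\Lambda+1$ and $W:=B+L\ell_Ne_N$. The box $W$ is disjoint from $B$, and
\[
S_l(W)=S_l(B)+La\,e_1\subset P.
\]
Our barrier will carry a lower bound for the state from $W$ to all the boxes $S_l(W)$.

Choose $\Upsilon\in\mathcal D(W)$ with $0\le\Upsilon\le1$ and $\Upsilon=1$ on $\frac34\overline B+L\ell_Ne_N$. For $\delta\in(0,\frac12]$ put
\[
\Phi(x):=\delta\,\phi(x_1)\prod_{i=2}^N\zeta(x_i/\ell_i),\qquad\Psi:=\Phi+\Upsilon,\qquad Z:=\operatorname{supp}\Phi\subset P.
\]
With the constant $c$ of Lemma \ref{line}, \eqref{child} gives
\begin{equation}\label{theta}
\Phi\ge\theta:=c\,\delta a^\beta\quad\text{on }S_l(W),\quad1\le l\le m.
\end{equation}
In particular $\theta\le1$. For $x\in Z$, $z\in\RR^N$ and $\omega\in\mathbb S^{N-1}$, define
\[
X(x,z):=\sum_\pm\chi_{\RR^N\setminus M}(x\pm z)\,j\big(\Psi(x)-\Psi(x\pm z)\big),\qquad
I_i(x,\omega):=\int_0^\infty\frac{X(x,r\omega)}{rT_i(r)}\,dr.
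\]

\begin{lemma}\label{axes}
There are $\delta\in(0,\frac12]$ and $c_2>0$, independent of $(a,b)$, such that $\sum_{i=1}^NI_i(x,e_i)\le-2c_2$ for all $x\in Z$.
\end{lemma}

\begin{proof}
First replace $\Psi$ by $\Phi$ in the definition of $X$. The line $x+\RR e_1$ meets $M$ exactly where its first coordinate lies in $(-1,-a)$. So Lemma \ref{line} bounds the term $i=1$ by $C\delta^{p-1}$. For $i\ge2$, the line $x+\RR e_i$ misses $M$. After rescaling $r$ by $\ell_i$, \eqref{cancel} and \eqref{Tb} bound the $i$-th term by
\[
C\delta^{p-1}\int_0^\infty\frac{\min\{1,r^p\}}{r\min\{r^\alpha,r^\gamma\}}\,dr\le C\delta^{p-1}.
\]

Now restore $\Upsilon$. Since $\Upsilon(x)=0$ and $\Upsilon\ge0$, no integrand increases. Moreover $\Upsilon(x+r\ell_Ne_N)=1$ for $r$ in a subinterval of $[1,L+2]$ of length at least $1$. There the term $j(\Phi(x))\ge0$ is replaced by $j(\Phi(x)-1)\le-2^{1-p}$. By \eqref{Tb},
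\[
\sum_{i=1}^NI_i(x,e_i)\le C\delta^{p-1}-2^{1-p}(L+2)^{-1-\gamma}.
\]
Neither $C$ nor $L$ depends on $(a,b)$, so it suffices to take $\delta$ small.
\end{proof}

With $\delta$ fixed, \eqref{count}, \eqref{match} and \eqref{theta} give
\[
\theta\ge c\rho^{sp\beta/\alpha},\qquad m\rho^N\theta^p\ge c\rho^{sp(1+p\beta)/\alpha},
\]
with $c>0$ independent of the pair. By \eqref{exp2}, we can now \emph{fix} a pair so small that
\begin{equation}\label{fix}
\theta\ge\rho^s,\qquad m\rho^N\theta^p\ge\rho^{tp}.
\end{equation}
From here on, constants may depend on this pair. The next step replaces the kernels on the axes by a bounded coefficient.

\begin{proposition}[\bf The strict subsolution]\label{barrier}
There is an even function $\kappa_0\ge0$ in $L^\infty(\RR^N)\cap W^{1,1}_{loc}(\RR^N)$, with $\kappa_0(\rho Oz)=\kappa_0(z)$, such that every even measurable $\tilde\kappa$ with $\kappa_0+1\le\tilde\kappa\le\kappa_0+2$ satisfies
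\[
\PV\int_{\RR^N\setminus M}\tilde\kappa(x-y)\frac{j(\Psi(x)-\Psi(y))}{|x-y|^{N+sp}}\,dy\le-1,\qquad x\in Z.
\]
\end{proposition}

\begin{proof}
The compact set $Z$ has positive distance from $M$, so $|X(x,z)|\le C\min\{1,|z|^p\}$. Since $\Psi=0$ on $M$,
\[
\chi_{\RR^N\setminus M}(y)\,j(\Psi(x)-\Psi(y))=j(\Psi(x)-\Psi(y))-\chi_M(y)\Psi(x)^{p-1}.
\]
As $M$ is open, this shows that $X$ is upper semicontinuous. Each function $r^{sp}/T_i(r)$ is continuous and periodic in $\log r$, hence bounded. By Fatou's lemma, each $I_i$ is upper semicontinuous on $Z\times\mathbb S^{N-1}$. It is also even in $\omega$. Lemma \ref{axes} and compactness now give $\epsilon_0\in(0,1)$ such that
\begin{equation}\label{caps}
\sum_{i=1}^NI_i(x,\omega^i)\le-c_2\quad\text{if }x\in Z\text{ and }|\omega^i\cdot e_i|\ge1-\epsilon_0\text{ for all }i.
\end{equation}

Take a smooth even function $\varpi\ge0$ that vanishes on $[-1+\epsilon_0,1-\epsilon_0]$ and satisfies $\int_{\mathbb S^{N-1}}\varpi(\omega_1)\,d\omega=1$. For $\Theta>0$ set
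\[
\kappa_0(z):=\Theta\sum_{i=1}^N\varpi\Big(\frac{z_i}{|z|}\Big)\frac{|z|^{sp}}{T_i(|z|)}.
\]
This function is even, bounded and locally Lipschitz away from $0$. The map $\rho O$ permutes its summands cyclically, so $\kappa_0(\rho Oz)=\kappa_0(z)$. Hence $|\nabla\kappa_0(z)|\le C/|z|$, and $\kappa_0\in W^{1,1}_{loc}(\RR^N)$ because $N\ge2$.

The integral in the statement equals $\frac12\int\tilde\kappa(z)X(x,z)|z|^{-N-sp}dz$. In polar coordinates, it is at most
\[
\frac\Theta2\sum_{i=1}^N\int_{\mathbb S^{N-1}}\varpi(\omega_i)I_i(x,\omega)\,d\omega+\int_{\RR^N}\frac{|X(x,z)|}{|z|^{N+sp}}\,dz\le-\frac{\Theta c_2}2+C.
\]
The last inequality follows by averaging \eqref{caps}. Since $C$ does not depend on $\Theta$, we may take $\Theta$ large.
\end{proof}

We define the control bounds by
\begin{equation}\label{xi}
\xi_1(z):=1+\kappa_0(z/r_0),\qquad\xi_2:=\xi_1+1.
\end{equation}

\subsection{The lower bound for the state}

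Let $\kappa\in\Aad$, let $w$ be a word of length $k$, and put $r:=r_0\rho^k$. By the invariance of $\kappa_0$, the function $\tilde\kappa(z):=\kappa(rO^kz)$ satisfies the hypotheses of Proposition \ref{barrier}.

Let $U=\Phi$, or let $U=\Psi$ and $k\ge1$. For $E>0$, the function $v:=Er^s\,U\circ F_w^{-1}$ belongs to $\mathcal D(\Omega)$, by \eqref{inout} and $S_l(W)\subset P$. For either choice of $g$, a change of variables gives
\begin{equation}\label{scale}
\mathcal Av(F_wx)\le C_{N,p,s}\,r^{-s}\,\PV\int_{\RR^N\setminus M}\tilde\kappa(x-y)\frac{g(E\,DU(x,y))}{|x-y|^{N+s}}\,dy,\qquad x\in Z.
\end{equation}
Here we enlarged the domain of integration from $F_w^{-1}(\Omega)$ to $\RR^N\setminus M$. On the added set $U$ vanishes, so the integrand is nonnegative.

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Let $u=u(\kappa)$. We claim that there is $A\in(0,1]$, independent of $\kappa$, such that
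\begin{equation}\label{claim}
u\ge A\theta^k\quad\text{a.e. on }F_w(W),\text{ for every word $w$ of length }k\ge1.
\end{equation}
For $v=A\,\Phi\circ F^{-1}$, \eqref{scale} gives $\mathcal Av+v\le CA^{p-1}+A$ on $F(Z)$. This is at most $1$ if $A$ is small. Lemma \ref{comp} gives $u\ge v$, and \eqref{theta} yields \eqref{claim} for $k=1$.

Suppose \eqref{claim} holds for a word $w$ of length $k$, and let $v:=A\theta^k\,\Psi\circ F_w^{-1}$. Then $v\le u$ a.e.\ outside $F_w(Z)$. On $F_w(Z)$, \eqref{scale} and Proposition \ref{barrier} give $\mathcal Av\le0$, so $\mathcal Av+v\le1=f$. Lemma \ref{comp} gives $u\ge v$. By \eqref{theta}, $u\ge A\theta^{k+1}$ on each $F_w(S_l(W))$. This proves the claim.

The $m^k$ boxes in \eqref{claim} are disjoint and lie in the unit ball. Each has measure $r_0^N|B|\rho^{Nk}$ and lies within distance $C\rho^k$ of $F_w(M)$, which misses $\Omega_\infty$. Thus $0<x\cdot\nu-\Gamma(x')<C_1\rho^k$ on these boxes, with $C_1$ independent of $k$. Given $h\in(0,1]$, take the least $k\ge1$ with $C_1\rho^k\le h$. By \eqref{fix},
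\begin{equation}\label{strip}
\int_{\Sigma(1,h)}u^p\,dx\ge c\,(m\rho^N\theta^p)^k\ge c\rho^{ktp}\ge c\,h^{tp}.
\end{equation}
This gives the estimate in the theorem. By Theorem \ref{hardy}, $u\notin W_0^{t,p}(\Omega)$.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{s:2}

We carry out the construction of Section \ref{s:1} with the exponent $2$ in place of $p$, and take the bounds \eqref{xi}. Let
\[
f(x):=1+|x-F(0)|^{-(1+s)/2}.
\]
Then $f\in L^2(\Omega)$, because $1+s<2\le N$. Now fix $p\ge2$, $\varepsilon>0$ and $n\in\mathbb N$, and let $g=g_{\varepsilon,n}$. Constants in this section may depend on these parameters. The point is that the regularized operator is almost linear on steep functions.

\begin{lemma}\label{steep}
There is $E_0\ge1$ with the following property. Let $E\ge E_0$, $\kappa\in\Aad$, let $w$ have length $k\ge1$, and put $r=r_0\rho^k$. Then $v=Er^s\,\Psi\circ F_w^{-1}$ satisfies $\mathcal Av\le0$ on $F_w(Z)$.
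\end{lemma}

\begin{proof}
Write $g(\tau)=c_g\tau+g_0(\tau)$, where $c_g:=(\varepsilon+n^2+1)^{(p-2)/2}$. The function $g_0$ is odd, $C^1$ and compactly supported. So for $x\in Z$,
\[
\Big|\sum_\pm g_0\big(E\,D\Psi(x,x\pm z)\big)\Big|\le C\min\{1,E|z|^{2-s}\}.
\]
We use this bound for $|z|<\operatorname{dist}(Z,M)$, and $|g_0|\le C$ for larger $|z|$. For $E\ge1$, the contribution of $g_0$ to the integral in \eqref{scale} is then at most
\[
C+C\int_0^\infty\min\{1,E\tau^{2-s}\}\,\tau^{-1-s}d\tau\le CE^{s/(2-s)}.
\]
By Proposition \ref{barrier}, the linear part contributes at most $-c_gE$. Since $s/(2-s)<1$, the sum is negative for large $E$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Let $u=u_{\varepsilon,n}(\kappa)$. Let $w_0=(1,\dots,1)$ have length $k_0$, and put
\[
r:=r_0\rho^{k_0},\qquad A:=E_0r^s,\qquad v:=A\,\Phi\circ F_{w_0}^{-1}.
\]
Since $x^1=0$, the box $F_{w_0}(B)$ is centred at $F(0)$. On $F_{w_0}(Z)$ we therefore have
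\[
\mathcal Av\le CE_0r^{-s},\qquad f\ge1+(\sqrt Nr)^{-(1+s)/2}.
\]
The first bound follows from \eqref{scale} and \eqref{cancel}. As $(1+s)/2>s$, we can fix $k_0$ so large that $A\le1$ and $\mathcal Av+v\le f$ on $F_{w_0}(Z)$. Lemma \ref{comp} gives $u\ge v$.

We claim that $u\ge A\theta^k$ on $F_w(W)$ whenever $w$ extends $w_0$ by $k\ge1$ letters. The case $k=1$ follows from \eqref{theta}. For the inductive step, the barrier $A\theta^k\,\Psi\circ F_w^{-1}$ has amplitude
\[
E=E_0(\theta\rho^{-s})^k\ge E_0,
\]
by \eqref{fix}. So Lemma \ref{steep} applies, and the step is the same as in the proof of \eqref{claim}.

There are $m^k$ such words. As in \eqref{strip}, we get $\int_{\Sigma(1,h)}u^2\,dx\ge ch^{2t}$ for $0<h\le1$. By Theorem \ref{hardy}, $u\notin W_0^{t,2}(\Omega)$.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{s:3}

We first show that slow decay at the boundary forces large difference quotients. For $K>0$ let
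\[
\mathcal R_u(K):=\iint_{\{|Du|>K\}}|Du|^p\,d\mu.
\]

\begin{lemma}\label{tail}
Let $sp>1$. There is $C>0$ such that, for all $u\in W_0^{s,p}(\Omega)$, $K>0$ and $0<h\le\frac12$,
\[
\int_{\Sigma(1,h)}|u|^p\,dx\le Ch^{sp}\big(K^ph+\mathcal R_u(K)\big).
\]
\end{lemma}

\begin{proof}
Put $Y(R,h):=\big(h^{-1}\int_{\Sigma(R,h)}|u|^p\big)^{1/p}$. For $R+h\le2$, let $\Pi$ be the set of pairs
\[
(x,y)\in\Sigma(R,h)\times\Sigma(R+h,h/2)\quad\text{with }|x'-y'|<h.
\]
Give $\Pi$ the measure $2h^{-2}|B'_h|^{-1}dx\,dy$, where $B'_h$ is a ball of radius $h$ in $\nu^\perp$. Its first marginal is $h^{-1}dx$, and its second marginal is at most $2h^{-1}dy$. Minkowski's inequality gives
\[
Y(R,h)\le Y(R+h,h/2)+\Big(Ch^{-N-1}\iint_\Pi|u(x)-u(y)|^p\,dx\,dy\Big)^{1/p}.
\]
On $\Pi$ we have $|x-y|\le Ch$, and $|\Pi|\le Ch^{N+1}$. Splitting $\Pi$ according to whether $|Du|\le K$, we bound the last term by
\[
Ch^{s-1/p}\big(K^ph+\mathcal R_u(K)\big)^{1/p}.
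\]
Iterate with $h,h/2,h/4,\dots$, starting from $R=1$. The radii stay below $2$, and $Y(2,2^{-k}h)\to0$ by Theorem \ref{hardy}. Since $s>1/p$, the errors form a convergent geometric series, and the assertion follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Here $t_*=s$. We take the bounds \eqref{xi} for $t:=s+\eta/(3p^2)$. Write $u=u(\kappa)$ and $u_{\varepsilon,n}=u_{\varepsilon,n}(\kappa)$. All constants below are independent of $\kappa$, $\varepsilon$ and $n$.

{\bf Step 1}. Combine \eqref{strip} with Lemma \ref{tail} at $h=K^{-3p}$. For large $K$ this gives
\begin{equation}\label{R}
\mathcal R_u(K)\ge cK^{-\eta}-K^{-2p}\ge\tfrac c2K^{-\eta}.
\end{equation}
Where $|Du|>2\sqrt{n^2+1}$, the integrand in (a) is at least $2^{-p}|Du|^p$. So (a) follows from \eqref{R}.

{\bf Step 2}. We show that the truncation lowers the minimal energy. Let $J$ be the functional \eqref{energy} for $g=j$. Let $J_{\varepsilon,n}$ and $G_{\varepsilon,n}$ correspond to $g_{\varepsilon,n}$, where we also allow $\varepsilon=0$. We have
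\begin{equation}\label{Fn}
\min\{\tau,n^2\}\le\mathcal F_n(\tau)\le(1+n^{-2})\min\{\tau,n^2\}.
\end{equation}
Put $\vartheta:=(1+n^{-2})^{(p-2)/2}\le1+Cn^{-2}$. Testing \eqref{weak} with the solution gives, for $v=u$ or $v=u_{\varepsilon,n}$ and the corresponding $g$,
\begin{equation}\label{test}
0\le\frac{C_{N,p,s}}2\iint\kappa(x-y)\,g(Dv)\,Dv\,d\mu=\int_\Omega(v-v^2)\,dx\le\frac{|\Omega|}4.
\end{equation}
In particular, $\|v\|_{L^2(\Omega)}\le|\Omega|^{1/2}$.

By \eqref{Fn}, $G_{0,n}(\tau)\le\vartheta\min\{|\tau|^p/p,\ n^{p-2}\tau^2/2\}$. Since $p>2$, there is $K_p$ such that $G_{0,n}(\tau)\le|\tau|^p/(2p)$ for $|\tau|>K_pn$. Using $\kappa\ge1$, \eqref{test} and \eqref{R}, we obtain for large $n$
\[
J_{0,n}(u)\le J(u)+Cn^{-2}-c\,\mathcal R_u(K_pn)\le J(u)-cn^{-\eta}.
\]
For $\varphi\in\mathcal D(\Omega)$, minimality and dominated convergence give
\[
\limsup_{\varepsilon\to0}J_{\varepsilon,n}(u_{\varepsilon,n})\le J_{0,n}(\varphi).
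\]
The functional $J_{0,n}$ is continuous on $W_0^{s,p}(\Omega)$, because $|g_{0,n}(\tau)|\le\vartheta|\tau|^{p-1}$. Letting $\varphi\to u$, we conclude that
\begin{equation}\label{gap}
\limsup_{\varepsilon\to0}J_{\varepsilon,n}(u_{\varepsilon,n})\le J(u)-cn^{-\eta}.
\end{equation}

{\bf Step 3}. We pass from the energy to the cost. By the choice of $\xi$,
\[
Q(v):=\frac1p\int_\Omega(v-v^2)\,dx+\int_\Omega\Big(\frac{v^2}2-v\Big)dx=\frac{p-2}{2p}\int_\Omega\big(|v-\xi|^2-\xi^2\big)dx.
\]
By \eqref{test}, $J(u)=Q(u)$. From \eqref{Fn}, $g_{\varepsilon,n}(r\tau)\ge\vartheta^{-1}r^{p-1}g_{\varepsilon,n}(\tau)$ for $\tau\ge0$ and $0\le r\le1$. Integration in $r$ gives $G_{\varepsilon,n}(\tau)\ge(p\vartheta)^{-1}\tau g_{\varepsilon,n}(\tau)$. Together with \eqref{test}, this yields
\[
J_{\varepsilon,n}(u_{\varepsilon,n})\ge Q(u_{\varepsilon,n})-Cn^{-2}.
\]
Hence \eqref{gap} implies, for large $n$,
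\begin{equation}\label{Qgap}
\liminf_{\varepsilon\to0}\big(Q(u)-Q(u_{\varepsilon,n})\big)\ge cn^{-\eta}.
\end{equation}
Since $Q$ is Lipschitz on bounded subsets of $L^2(\Omega)$, this proves (b). Finally,
\[
V_{\varepsilon,n}\le\mathbb I(\kappa,u_{\varepsilon,n})=\mathbb I(\kappa,u)-\frac p{p-2}\big(Q(u)-Q(u_{\varepsilon,n})\big).
\]
Take the upper limit as $\varepsilon\to0$, use \eqref{Qgap}, and then take the infimum over $\kappa\in\Aad$. This gives (c).
\end{proof}

\section{The fractional $p$-Laplacian with exterior condition}\label{s:frac}

In \cite[Section 7]{AW} the regional and the fractional operator are treated alike. For the question of Theorem \ref{T1} they differ. The argument below is that of Savar\'e \cite{Sav}, as adapted in \cite{BN,BLN}. We include it only to show that it needs no continuity of $\kappa$.

\begin{proposition}
Let $\Omega$ be any bounded Lipschitz domain, $p\ge2$, $0<s<1$ and $f\in L^2(\Omega)$. Let $\kappa$ be even, measurable and bounded between two positive constants. Let $u$ minimize \eqref{energy}, with $g=j$ and the double integral over $\RR^N\times\RR^N$, among the functions in $W^{s,p}(\RR^N)$ that vanish outside $\Omega$. Then $u\in W^{t,p}(\RR^N)$ for all $0<t<s+s/p$.
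\end{proposition}

\begin{proof}
Write $\delta_hu:=u(\cdot+h)-u$, and recall that $\|\delta_hu\|_{L^p}\le C|h|^s\|Du\|_{L^p(\mu)}$. Since $\Omega$ is Lipschitz, $\overline\Omega$ is covered by finitely many balls $B(x_0,r)$ with the following property. For some open convex cone and all small $h$ in it, $(B(x_0,4r)\setminus\Omega)+h$ misses $\Omega$.

Take $\varphi\in\mathcal D(B(x_0,4r))$ with $0\le\varphi\le1$ and $\varphi=1$ on $B(x_0,3r)$. For such $h$, the function $v:=\varphi\,\delta_hu$ vanishes outside $\Omega$, and
\[
D(u+v)(x,y)=(1-\varphi(x))Du(x,y)+\varphi(x)Du(x+h,y+h)+D\varphi(x,y)\,\delta_hu(y).
\]
The last term has norm at most $C|h|^s$ in $L^p(\mu)$. By convexity and translation invariance, the $\kappa$-weighted integral of the $p$-th power of the sum of the first two terms is at most
\[
\iint\kappa(x-y)\big(1-\varphi(x)+\varphi(x-h)\big)|Du|^p\,d\mu\le\iint\kappa(x-y)|Du|^p\,d\mu+C|h|.
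\]
Thus $J(u+v)-J(u)\le C|h|^s$. Minimality and the uniform convexity of $|\cdot|^p$ give $\|Dv\|_{L^p(\mu)}^p\le C|h|^s$. Hence $\|\delta_zv\|_{L^p}\le C|z|^s|h|^{s/p}$ for all $z$.

Every small $z$ is a difference $h_1-h_2$ of vectors in the cone with $|h_i|\le C|z|$. Moreover $\delta_zu=(\delta_{h_1}u-\delta_{h_2}u)(\cdot-h_2)$. It follows that
\[
\|\delta_z\delta_zu\|_{L^p(B(x_0,2r))}\le C|z|^{s+s/p}.
\]
Summing over the balls shows that $u\in B^{s+s/p}_{p,\infty}(\RR^N)$, which implies the assertion.
\end{proof}

\end{document}
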